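# Lottery Tickets in Linear Models: A Corrected Recovery Theorem with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Elesedy, Kanade and Teh [4] on sparse estimation by *iterative magnitude pruning* (IMP) in linear models. We begin by showing that the theorem is false as stated, so that it has no proof at full strength. We then give a short proof of the same conclusion, under the same hypotheses, with a corrected sample size. For orthogonal features this is exactly the original sample size. In general it contains two corrections, and neither can be dropped.

## 1 Introduction

Frankle and Carbin [5] found that dense neural networks contain sparse sub-networks, called lottery tickets, that can be trained to comparable accuracy. They located these by IMP, which trains the model, deletes its smallest weights, resets the others and repeats. Elesedy, Kanade and Teh [4] studied this procedure for linear models. Their main theorem says that, with a number of samples logarithmic in the dimension, IMP keeps every large coordinate of a sparse signal.

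A simpler proof of that theorem cannot be given, because the statement is incorrect. In Example 1 all of its hypotheses hold and it promises success with probability $0.99$, yet IMP deletes the only relevant feature with probability above $0.99999$.

We prove two replacements. Theorem 4 changes only the sample size, and its proof is one union bound and one induction. Theorem 5 recovers the logarithmic rate for weakly correlated features. Both proofs use only linear algebra and the sub-Gaussian tail bound, which is derived in Appendix A.

The theorem in [4] concerns gradient flow on the squared loss, run to convergence. Its hypotheses make this loss strictly convex (Section 1.2), so each training run returns the least squares fit on the surviving features. IMP therefore takes the following form, with ties broken arbitrarily.

> **Algorithm 1: Iterative Magnitude Pruning**
>
> **Input:** features $\Phi\in\mathbb R^{n\times p}$, targets $y\in\mathbb R^n$, number of prunings $q<p$.
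>
> 1. Set $A_0=\{1,\dots,p\}$.
> 2. For each round $t=0,\dots,q$:
>    - Let $w^{(t)}$ minimise $\|\Phi w-y\|^2$ over vectors $w$ supported on $A_t$.
>    - If $t<q$, choose $j\in A_t$ minimising $|w^{(t)}_j|$ and set $A_{t+1}=A_t\setminus\{j\}$.
>
> **Output:** $v=w^{(q)}$.

### 1.1 Related Work

The closest work is [4]. Its analysis of the first round of IMP is correct, and we reuse its two ideas: bounding the noise in a coefficient through the smallest eigenvalue, and separating large coordinates from zero ones by keeping every error below half the threshold. We know of no earlier counterexample or correction.

Algorithm 1 is a form of backward elimination. Couvreur and Bresler [3] proved small-noise recovery for the version that deletes the feature whose removal least increases the residual. Ament and Gomes [1, Theorem 3.1] also treat deletion by magnitude. They obtain exact support recovery when the Euclidean norm of the noise is less than half the product of the smallest singular value of $\Phi$ and the smallest non-zero signal magnitude. Like [4], we allow non-zero signal entries to be arbitrarily small.

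Three further ideas are borrowed. Controlling all coefficients of all sub-models at once is the approach to post-selection inference of Berk et al. [2]. The largest-coordinate argument in Theorem 5 is the classical one for diagonally dominant matrices [9], and Lounici [8] uses a related argument for the Lasso. Finally, trimming skewed noise biases a mean, as Johansen and Nielsen [7, Section 2.1] note for the Forward Search. Example 1 makes IMP imitate that procedure.

### 1.2 Setup and Notation

The matrix $\Phi$ is deterministic, with columns $\phi_j$. We write $\Sigma=\frac1n\Phi^\top\Phi$, and $\lambda$ for its smallest non-zero eigenvalue. Standard basis vectors are $e_i$, and $\|\cdot\|$ is the Euclidean norm. Features in $A_t$ are called *active*.

The hypotheses of [4], which we call **(H)**, are the following.

- The targets are $y=\Phi s+\xi$. The entries of $\xi$ are independent and centred, with $\mathbb E e^{\theta\xi_i}\le e^{\theta^2\sigma^2/2}$ for all real $\theta$.
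- The signal $s$ is supported on a set $S$ of size $k$, and $q\le p-k$.
- The nullspace of $\Sigma$ is orthogonal to the cone $C(S)=\{x:\|x_{S^c}\|_1\le\|x_S\|_1\}$.

Fix $\gamma>0$ and $\delta\in(0,1)$.

**Claim** ([4, Theorem 5]). Assume (H). If
$$
n\ge\frac{8\sigma^2}{\gamma^2\lambda}\log\frac{2p}{\delta},\tag{$\star$}
$$
then with probability at least $1-\delta$:

(i) $v$ has at most $p-q$ non-zero entries;

(ii) $v_i\ne0$ whenever $|s_i|\ge\gamma$.

Point (i) always holds, and (ii) is vacuous if $k=0$, so we assume $k\ge1$. For $i\in S$, the cone $C(S)$ contains $e_i$ and every $e_i+e_j$, so it spans $\mathbb R^p$. The nullspace hypothesis thus says exactly that $\Sigma$ is invertible.

Call a coordinate $j$ *null* if $s_j=0$, *weak* if $0<|s_j|<\gamma$, and *strong* if $|s_j|\ge\gamma$. Let $r$ be the number of weak coordinates.

Let $\Phi_A$ consist of the columns indexed by $A$. For $i\in A$, let $u_{A,i}\in\mathbb R^n$ be the row of $(\Phi_A^\top\Phi_A)^{-1}\Phi_A^\top$ belonging to $i$. Since $\|\Phi_Ax\|^2\ge n\lambda\|x\|^2$ for all $x$,
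$$
\|u_{A,i}\|^2=\big((\Phi_A^\top\Phi_A)^{-1}\big)_{ii}\le\frac1{n\lambda}.\tag{1}
$$
For $i\in A_t$ we have $w^{(t)}_i=\langle u_{A_t,i},y\rangle$. Substituting $y=\Phi s+\xi$ gives the usual omitted-variable formula
$$
w^{(t)}_i-s_i=\langle u_{A_t,i},\xi\rangle+\sum_{j\notin A_t}\langle u_{A_t,i},\phi_j\rangle\,s_j.\tag{2}
$$

## 2 Warm Up: Two Ways for IMP to Fail

The argument in [4] has one gap for each term of (2). It bounds the first term as though $A_t$ were fixed, although $A_t$ depends on $\xi$. It omits the second term, which appears once a weak coordinate has been pruned. Each gap gives a counterexample.

**Example 1 (Pruning selects the noise).** Take $n=4m$ and $p=m+1$, with features
$$
\phi_0=(1,\dots,1)^\top,\qquad \phi_j=\sqrt n\,e_j\quad(1\le j\le m).
$$
We call $\phi_1,\dots,\phi_m$ *indicators*. The matrix $\Sigma$ has unit diagonal, and its only other non-zero entries are $\Sigma_{0j}=\Sigma_{j0}=1/\sqrt n$. Its extreme eigenvalues are $1\pm\sqrt{m/n}$, so $\lambda=1/2$.

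Let $s_0=\gamma=1/10$, let all other coordinates be null, and set $q=m$. Let the $\xi_i$ be independent, equal to $-1$ with probability $2/3$ and to $2$ with probability $1/3$. By Hoeffding's lemma (Appendix A) we may take $\sigma^2=9/4$, so (H) holds. We show that
$$
\mathbb P(v_0=0)\ge1-4e^{-m/1350}.\tag{3}
$$

Put $Z=\sum_{i>m}\xi_i$. Consider the event that $|Z|\le m/10$ and that at least $m/2$ of $\xi_1,\dots,\xi_m$ equal $-1$. If the second condition fails, then $\sum_{i\le m}\xi_i>m/2$. By Lemma 6, the event therefore fails with probability at most $2e^{-m/1350}+2e^{-m/18}$. Assume that it holds, and set
$$
\tau=\lfloor(3m+10Z)/9\rfloor,\qquad\text{so that}\quad 0\le\tau\le 4m/9.
$$

An active indicator fits its own row exactly. Hence, while feature $0$ is active,
$$
w_0=\gamma+\mu,\qquad w_j=(\xi_j-\mu)/\sqrt n\quad\text{for each active indicator } j,
$$
where $\mu$ is the mean of the noise over the rows with no active indicator.

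Suppose that the first $t\le\tau$ prunings all removed indicators with $\xi_j=-1$. Then
$$
\mu=\frac{Z-t}{3m+t},\qquad w_0=\frac{3m+10Z-9t}{10(3m+t)}\ge0,
$$
and so $-1/10\le\mu\le1/30$. For an active indicator, $\sqrt n\,|w_j|$ lies in $[9/10,\,31/30]$ if $\xi_j=-1$, and is at least $59/30$ if $\xi_j=2$. An indicator of the first kind is still active, because $t<m/2$. Round $t$ therefore prunes either feature $0$ or another indicator with $\xi_j=-1$.

If feature $0$ survives until round $\tau$, then in that round every active indicator satisfies
$$
|w_0|<\frac{3}{10m}<\frac{9}{20\sqrt m}\le|w_j|.
$$
Since $\tau<q$, feature $0$ is pruned. This proves (3).

Condition $(\star)$ reads $4m\ge3600\log(2(m+1)/\delta)$. For $m=20{,}000$ and $\delta=0.01$, the left side is $80{,}000$ and the right side is below $55{,}000$. Yet (3) shows that (ii) fails with probability above $0.99999$. **The Claim is therefore false.** Letting $m\to\infty$ shows that it stays false with any constant in place of $8$.

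**Example 2 (Pruning weak coordinates biases the fit).** Fix $k\ge2$, take $n=p=2k$ and $q=k$, and let $\xi$ be standard Gaussian. For $K>2$ and $1\le j,l\le k$, set
$$
\phi_j=K(e_j+e_{k+1}+\dots+e_{2k}),\qquad \phi_{k+l}=e_{k+l},
$$
$$
s_j=c\,(K/2)^{j-1},\qquad s_{k+l}=0.
$$
Let $\gamma=s_k$, so that $r=k-1$. Choose $c>0$, depending only on $k$, so that with probability above $0.99$,
$$
|\xi_{k+l}-(\xi_1+\dots+\xi_k)|>c\quad\text{for all } l.\tag{4}
$$

If exactly the features $1,\dots,t$ have been pruned, then rows $t+1,\dots,2k$ are fitted exactly. This gives, for $t<j\le k$ and all $l$,
$$
w_j=\frac{y_j}{K}=s_j+\frac{\xi_j}{K},\qquad
w_{k+l}=y_{k+l}-\sum_{t<i\le k}y_i=K\sum_{i\le t}s_i+\xi_{k+l}-\sum_{t<i\le k}\xi_i .
$$
The case $t=0$ displays $\Phi^{-1}$, whose squared entries sum to $k/K^2+k(k+1)\le(k+1)^2$. Hence (H) holds and $n\lambda\ge(k+1)^{-2}$.

Fix $\xi$ satisfying (4) and let $K\to\infty$. In round $0$ we have $w_1\to c$ and $w_2,\dots,w_k\to\infty$, so feature $1$ is pruned. In round $t$, for $1\le t<k$, divide all weights by $s_{t+1}$. The weight of feature $t+1$ then tends to $1$, the null weights tend to $2$, and any other active weights tend to infinity. So feature $t+1$ is pruned.

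By Fatou's lemma, for all large $K$, IMP deletes the entire support with probability above $0.99$. On the other hand,
$$
n\lambda\gamma^2\ge c^2(k+1)^{-2}(K/2)^{2r},\tag{5}
$$
so $(\star)$ holds for any fixed $\delta$ once $K$ is large.

Example 1 has no weak coordinates and Example 2 has Gaussian noise. Appendix B shows that the Claim fails even when both restrictions are imposed together.

## 3 Support Recovery with IMP

We introduce one constant for each term of (2). Both depend only on $\Phi$ and $q$.

**Definition 3 (Selection count and leakage).** Let $A$ range over all sets of at least $p-q$ features. The *selection count* $N$ is the number of distinct vectors $u_{A,i}$ with $i\in A$. The *leakage* is
$$
\beta=\max_{A,\ i\in A,\ j\notin A}|\langle u_{A,i},\phi_j\rangle|,
$$
with $\beta=0$ if $q=0$.

For orthogonal features, $u_{A,i}=\phi_i/\|\phi_i\|^2$, so $N=p$ and $\beta=0$. In general $N\le p2^{p-1}$, and (1) gives $\beta\le\max_j\|\phi_j\|/\sqrt{n\lambda}$.

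**Theorem 4 (Sparse estimation with IMP, corrected).** Assume (H). If
$$
n\ge\frac{8\sigma^2}{\gamma^2\lambda}\,(1+2\beta)^{2r}\log\frac{2N}{\delta},
$$
then with probability at least $1-\delta$ both (i) and (ii) hold, and moreover $|v_i-s_i|<\gamma/2$ for every $i\in A_q$.

*Proof.* Put $\varepsilon=\frac\gamma2(1+2\beta)^{-r}$. By (1), Lemma 6 and a union bound, with probability at least $1-\delta$ all $N$ deterministic vectors $u_{A,i}$ satisfy $|\langle u_{A,i},\xi\rangle|<\varepsilon$. On this event, (2) gives
$$
|w^{(t)}_i-s_i|<E_t:=\varepsilon+\beta\sum_{j\notin A_t}|s_j|\qquad(t\le q,\ i\in A_t).
$$
If $t<q$, then $|A_t|>k$, so some null coordinate $l$ is active. The coordinate $j$ pruned in round $t$ therefore satisfies
$$
|s_j|<|w^{(t)}_j|+E_t\le|w^{(t)}_l|+E_t<2E_t.\tag{6}
$$
Thus pruning a weak coordinate multiplies $E_t$ by at most $1+2\beta$, while pruning a null one leaves it unchanged.

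As long as no strong coordinate has been pruned, it follows that $E_t\le(1+2\beta)^r\varepsilon=\gamma/2$. By (6), the next coordinate pruned is then not strong either. By induction, $A_q$ contains every strong coordinate and $E_q\le\gamma/2$. This gives the error bound and (ii). Point (i) holds because $|A_q|=p-q$. ∎

For orthogonal features, Theorem 4 is exactly the Claim, including its constant. For general features, the examples show that each correction is needed.

- **The selection count.** If $r=0$, the theorem asks for $n=O\big(\sigma^2(p+\log(1/\delta))/(\gamma^2\lambda)\big)$. In Example 1, $r=0$ and $\sigma,\gamma,\lambda$ are constants, and IMP fails at $n=4(p-1)$. The worst-case linear dependence on $p$ is therefore sharp.
- **The leakage.** In Example 2, $N$ is bounded and $\beta\le(k+1)^{3/2}K$. By (5), the exponent $2r$ cannot be lowered for any fixed $r\ge1$, even at the cost of a constant depending on $r$.

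When correlations are small, the same comparison (6) gives the logarithmic rate, for any number of weak coordinates.

**Theorem 5 (Weakly correlated features).** Assume (H). Suppose that $\Sigma_{ii}=1$ and $\sum_{j\ne i}|\Sigma_{ij}|\le\rho<1/2$ for every $i$. If
$$
n\ge\frac{8\sigma^2}{\gamma^2(1-2\rho)^2}\log\frac{2p}{\delta},
$$
then the conclusions of Theorem 4 hold with probability at least $1-\delta$.

*Proof.* By Lemma 6 and a union bound, with probability at least $1-\delta$ we have $|\langle\phi_i,\xi\rangle|/n<(\frac12-\rho)\gamma$ for all $i$. We work on this event.

Suppose that $A_t$ contains every strong coordinate, and put $d=w^{(t)}-s$. Then $|d_j|=|s_j|<\gamma$ for $j\notin A_t$. Choose $i\in A_t$ maximising $|d_i|$. The normal equation $(\Sigma d)_i=\langle\phi_i,\xi\rangle/n$ gives
$$
|d_i|<(\tfrac12-\rho)\gamma+\rho\max(|d_i|,\gamma)\le\tfrac12\max(|d_i|,\gamma),
$$
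which forces $|d_i|<\gamma/2$. If $t<q$, then (6) applies with $\gamma/2$ in place of $E_t$, so $A_{t+1}$ also contains every strong coordinate. Induction up to $t=q$ finishes the proof. ∎

This covers the three kinds of design in [4, Section 2], namely identity, uniformly correlated and pairwise incoherent, whenever all correlations are below $1/(2(p-1))$ in magnitude.

## 4 Discussion

The recovery theorem of [4] fails because later rounds of IMP fit a model that was selected using the noise and that may omit part of the signal. Accounting for these two effects gives a correct theorem with a short proof.

The failure comes from retraining. Under $(\star)$, Theorem 4 with $q=0$ shows that, with probability at least $1-\delta$, every entry of $w^{(0)}$ is within $\gamma/2$ of the signal. Every null weight is then smaller in magnitude than every strong weight, and there are at least $p-k$ null weights. So zeroing the $q\le p-k$ smallest entries of $w^{(0)}$, without retraining, achieves (i) and (ii) at the original sample size for every design satisfying (H). It would be interesting to characterise the designs on which IMP does as well.

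## Appendix A: Sub-Gaussian Concentration

**Lemma 6.** Let $\xi$ be as in (H). For every deterministic $u\ne0$ and every $\varepsilon>0$,
$$
\mathbb P\big(|\langle u,\xi\rangle|\ge\varepsilon\big)\le2\exp\left(-\frac{\varepsilon^2}{2\sigma^2\|u\|^2}\right).
$$

*Proof.* Independence gives $\mathbb Ee^{\theta\langle u,\xi\rangle}\le e^{\theta^2\sigma^2\|u\|^2/2}$. Apply Markov's inequality with $\theta=\varepsilon/(\sigma^2\|u\|^2)$, once for $u$ and once for $-u$. ∎

Example 1 also uses Hoeffding's lemma [6]: a centred random variable $X$ with values in $[a,b]$ satisfies $\mathbb Ee^{\theta X}\le e^{\theta^2(b-a)^2/8}$ for all real $\theta$.

## Appendix B: Gaussian Noise without Weak Coordinates

The results above do not depend on this appendix. It rules out the most natural restriction of the Claim.

**Example 7.** Let $K$ be a large integer, $M=K^8$ and $n=p=M+3$. Index both rows and features by $a,b,c,1,\dots,M$, and set
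$$
\phi_a=e_a+e_c,\qquad \phi_b=e_b+Ke_c+\sum_{j=1}^Me_j,\qquad \phi_c=K^7e_c,\qquad \phi_j=K^4e_j .
$$
Take $s_a=\gamma=K/2$, all other coordinates null, $q=p-1$ and $\xi$ standard Gaussian. Ties then have probability zero.

The entries of $\Phi^{-1}y$ are $y_a$, $y_b$, $(y_c-y_a-Ky_b)/K^7$ and $(y_j-y_b)/K^4$. The squared entries of $\Phi^{-1}$ thus sum to at most $5$, so $n\lambda\ge1/5$. For large $K$, both (H) and $(\star)$ hold with $\delta=K^{-8}$. We show that $\mathbb P(v_a=0)=\Omega(K^{-7})$, which exceeds $\delta$.

*The weights.* Put $\Delta=\xi_c-\xi_a$ and $\zeta=(\xi_a+\xi_c)/2$. Then $\zeta\sim\mathcal N(0,1/2)$ is independent of $W=(\Delta,\xi_b,\xi_1,\dots,\xi_M)$. Suppose that $a,b,c$ are active and that $t$ numbered features have been pruned. Let $\mu_t$ be the mean of $\xi_b$ and the $t$ corresponding values $\xi_j$. The active weights other than $w_a$ are
$$
w_b=\mu_t,\qquad w_c=\frac{\Delta-K\mu_t}{K^7},\qquad w_j=\frac{\xi_j-\mu_t}{K^4}.
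$$
Suppose that $c$ is pruned next. After optimising the other weights, the new weight $w_b'$ minimises $(t+1)(x-\mu_t)^2+\frac12(\Delta-Kx)^2$ over $x$. The new weights are therefore
$$
w_b'=\mu_t+\frac{K(\Delta-K\mu_t)}{2t+2+K^2},\qquad w_a'=\zeta+\frac K2(1-w_b'),\qquad w_j'=\frac{\xi_j-w_b'}{K^4}.\tag{7}
$$

*The event.* Let $G$ be the event, determined by $W$, that

- $|\xi_b-1|\le1/K$;
- $|\Delta|\le1$;
- every interval of length $K^{-2}$ in $[0,2]$ contains at least $K^5$ of $\xi_1,\dots,\xi_M$.

For the last condition, divide $[0,2]$ into $4K^2$ equal cells. Each cell has expected count $\Omega(K^6)$, so by Chebyshev's inequality its count is below $K^5$ with probability $O(K^{-6})$. A union bound shows that the last condition has probability tending to $1$. The three conditions are independent, so $\mathbb P(G)=\Omega(1/K)$.

*The run.* Assume $G$. Consider a modified run in which $a$ is exempt from pruning, up to the moment $c$ is pruned. Its choices depend only on $W$.

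While $|\mu_t-1|\le2/K$, we have $0.9\le K^6|w_c|\le1.1$. So $b$ is not pruned, and a numbered feature is pruned only if $|\xi_j-\mu_t|\le1.1K^{-2}$. Such a pruning moves the mean by at most $1.1K^{-2}/(t+2)$. These moves total at most $1.1K^{-2}\log(M+1)<1/K$. By induction, $|\mu_t-1|\le2/K$ holds until $c$ is pruned, which must eventually happen.

At that moment, every active numbered feature has $|\xi_j-\mu_t|\ge0.9K^{-2}$, so $G$ forces $t\ge K^5$. By (7), $|w_b'-\mu_t|\le K^{-3}$. In the next round, all active weights other than $w_a'$ therefore exceed $K^{-6}/2$ in magnitude. Also, $w_a'-\zeta$ is a function of $W$ of magnitude at most $2$. Conditionally on $W$, we thus have $|w_a'|<K^{-6}/2$ with probability $\Omega(K^{-6})$.

The true run agrees with the modified run until it prunes $a$. On the event just described, it prunes $a$ in this round or earlier. This round has index less than $q$, since both $a$ and $b$ are active in it. Hence $\mathbb P(v_a=0)=\Omega(K^{-7})$.
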